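# The Limits of Shared Wealth in Matrix-Free Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the matrix-free algorithm of Cutkosky and Sarlos, each coordinate sees only its own gradients and one shared number, the wealth. The algorithm obtains a full-matrix regret bound, but only after the sum of the gradients passes the diagonal regret bound. We ask whether a better use of the shared number can lower this threshold, and show that, up to logarithmic factors, it cannot. For every deterministic algorithm with this information pattern, we construct $T$ gradients in dimension $O_\delta(\log T)$ on which its regret is $(1-\delta)\sqrt T$, while full-matrix algorithms have polylogarithmic regret. The constant is optimal, and the algorithm may use unlimited memory, computation and precision. The diagonal threshold remains necessary when the coordinates share the returns of order $d/\log(dT)$ different bets. As a consequence, the Perceptron mistake bound is asymptotically optimal among local learning rules, even in logarithmic dimension.

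## 1. Online Learning with Shared Wealth

In online linear optimization, an algorithm outputs $w_t\in\mathbb R^d$ and then observes a gradient $g_t$. Unless stated otherwise, norms are Euclidean and $\|g_t\|\le1$. The regret at a comparator $\mathring w$ is
$$R_T(\mathring w)=\sum_{t=1}^T g_t\cdot(w_t-\mathring w).$$
Adaptive bounds are usually stated in terms of one of two quantities:
$$D_T(\mathring w)=\sum_{i=1}^d|\mathring w_i|\sqrt{\sum_{t=1}^T g_{t,i}^2},\qquad Z_T(\mathring w)=\sum_{t=1}^T(g_t\cdot\mathring w)^2 .$$
Diagonal algorithms treat each coordinate separately (Duchi et al., 2011). Their parameter-free versions (Cutkosky & Orabona, 2018) guarantee
$$R_T(\mathring w)\le\tilde O\big(1+\|\mathring w\|_1+D_T(\mathring w)\big).\tag{1}$$
Deterministic full-matrix algorithms (Cutkosky & Orabona, 2018; Mhammedi & Koolen, 2020) guarantee
$$R_T(\mathring w)\le\tilde O\Big(1+d\|\mathring w\|+\sqrt{d\,Z_T(\mathring w)}\Big).\tag{2}$$
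Here $\tilde O$ hides logarithms of $d$, $T$ and $\|\mathring w\|$. The second bound is far smaller when the noise in different coordinates cancels along $\mathring w$.

Cutkosky & Sarlos (2019) place a diagonal algorithm inside a betting algorithm. The result runs in $O(d)$ time per round and, for $\|g_t\|_1\le 1$, always satisfies (1). It also satisfies (2), even without the factors of $d$, once
$$-\sum_{t=1}^T g_t\cdot\mathring w\ \ge\ \tilde\Theta\big(D_T(\mathring w)+\|\mathring w\|_1\big).\tag{3}$$
They attribute this to one scalar, the return on the common bet, which is the only link between the coordinates.

We ask how much that scalar can carry. Could the coordinates use it to learn their correlations sooner, and so remove condition (3)? Counting bits suggests that they could. They share an exact real number in every round, and there may be exponentially more rounds than entries in a covariance matrix.

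We show that they cannot. In dimension $O_\delta(\log T)$, every deterministic algorithm with this information pattern has an input on which
$$\|\mathring w\|\le 1,\qquad Z_T(\mathring w)\le1,\qquad R_T(\mathring w)=(1-\delta)\sqrt T.\tag{4}$$
On this input (2) is polylogarithmic in $T$. Gradient descent guarantees $\sqrt T$ on every input without sharing anything, so (4) is tight. Up to constants, the threshold $D_T$ also remains necessary when order $d/\log(dT)$ returns are shared per round, although $d+1$ returns suffice for (2).

Earlier lower bounds do not reach this setting. The orthogonal-gradient construction of Nemirovski & Yudin (1983) gives (4) in dimension about $T$. Abernethy et al. (2008) force regret $\sqrt T$ in dimension three, but do not keep $Z_T$ small. Closest in spirit are memory lower bounds for linear prediction and convex optimization (Dagan et al., 2019; Blanchard, 2024; Menart et al., 2026). These limit the number of stored bits, whereas our coordinates may together store the entire input. Our restriction resembles uncoupled dynamics in games (Hart & Mas-Colell, 2003) and local learning rules (Baldi & Sadowski, 2016). We know of no earlier result like (4) under such a restriction.

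Section 2 defines the class of algorithms. Section 3 builds the adversary, and Section 4 tunes it to obtain the optimal constant. Section 5 examines the hypotheses. Complete proofs of the theorems are in the appendix.

## 2. Coupled Betting Algorithms

A betting algorithm tracks $\mathrm{Wealth}_t=\epsilon-\sum_{\tau\le t}g_\tau\cdot w_\tau$ and plays $w_t=\mathrm{Wealth}_{t-1}v_t$. In the recursive algorithm of Cutkosky and Sarlos, $v_{t,i}$ comes from a one-dimensional learner that receives
$$\frac{g_{t,i}}{1-g_t\cdot v_t}=g_{t,i}\,\frac{\mathrm{Wealth}_{t-1}}{\mathrm{Wealth}_t}.$$
Thus coordinate $i$ needs only its own gradients and the numbers $g_t\cdot w_t$. We keep this information pattern, allow arbitrary update rules, and add $k-1$ side bets that cost nothing.

**Definition.** A deterministic algorithm is *$k$-coupled* if it has the following form. In round $t$, coordinate $i$ chooses a row $p_{t,i}\in\mathbb R^k$ whose first entry is $w_{t,i}$. It then observes $g_{t,i}$ and the shared vector
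$$s_t=\sum_{j=1}^d g_{t,j}\,p_{t,j}\in\mathbb R^k .$$
The row $p_{t,i}$ is an arbitrary Borel function of $(g_{\tau,i},s_\tau)_{\tau<t}$. This function may depend on $i,t,d$ and $T$.

The recursive algorithm with any per-coordinate inner optimizer is $1$-coupled. A sum of $k-1$ such algorithms, each with its own wealth, is $k$-coupled.

We say that gradients in the unit ball *jam* the algorithm with margin $\gamma$ if, for some $\|\mathring w\|\le1$,
$$s_t=0\quad\text{and}\quad g_t\cdot\mathring w=-\gamma\qquad\text{for all }t\le T .$$
The wealth then never changes, while the comparator earns $\gamma$ in every round. In particular, $R_T(\mathring w)=\gamma T$ and $Z_T(\mathring w)=\gamma^2T$.

### 2.1 Short Horizons

Jamming is easy when $T\le d-k$. Choose a unit vector $g_t$ orthogonal to the $k$ current bets and to all earlier gradients. Then $\mathring w=-T^{-1/2}\sum_tg_t$ gives margin $1/\sqrt T$.

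### 2.2 Long Horizons

When $T\gg d$, the comparator cannot be hidden from an observer who sees whole gradients, because they all lie in one affine hyperplane. The adversary must therefore stop the coordinates from pooling what they know.

Keeping $s_t=0$ is not enough for this. Suppose $g_t$ is a standard Gaussian vector projected orthogonally to $w_t$. Then $g_{t,1}$ has variance $1-w_{t,1}^2/\|w_t\|^2$, so coordinate 2 can send messages to coordinate 1 by varying its bet.

We need noise that obeys constraints involving all the coordinates, while the law seen by each coordinate does not depend on the others. This is a no-signalling correlation in the sense of Popescu & Rohrlich (1994). It does not exist for all bets, so we must also show that the coordinates rarely manage to place bets for which it fails.

## 3. Jamming Adversary

We use two lemmas. The first supplies noise with fixed marginals that is orthogonal to a well-spread subspace. Its construction comes from Saunderson et al. (2012).

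**Lemma 1.** Suppose $B$ has $d$ rows, each of squared norm at most $2$, and $B^\top B\succeq12I$. Then there is a matrix $C$, depending continuously on $B$, such that $0\preceq C\preceq2I$, $CB=0$, and $C_{ii}=1$ for all $i$.

The second makes the bets well spread on average, by damping the gradients of coordinates with unusually large rows. It is a distributional version of the reweighting of Cohen et al. (2015).

**Lemma 2.** Let $p_1,\dots,p_d$ be any random vectors in $\mathbb R^k$, and let $m>0$. There are $0\le n\le k$, a matrix $A\in\mathbb R^{k\times n}$, and Borel maps $\sigma:\mathbb R^k\to[0,1]$ and $a:\mathbb R^k\to\mathbb R^n$ such that
$$\sigma(p)p=Aa(p),\qquad\|a(p)\|\le1,$$
$$\sum_i\mathbb E\,a(p_i)a(p_i)^\top=mI_n,\qquad\sum_i\mathbb P\big(\sigma(p_i)<1\big)\le km .$$

The adversary imitates an *ideal process* with independent coordinates. Coordinate $i$ has a hidden label $u_i$ and a history $h_{t,i}=(u_i,x_{1,i},\dots,x_{t,i})$. In the ideal process the labels are i.i.d. and
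$$x_{t,i}=\mu_{t,i}+\text{an independent }N(0,1)\text{ variable},$$
where the drift $\mu_{t,i}$ is a fixed function of $h_{t-1,i}$. We write $\tilde{\mathbb E}$ for ideal expectations.

We convert histories into gradients recursively. Suppose the gradients before round $t$ have been defined. Let $p_{t,i}$ be the row that coordinate $i$ would choose on those gradients *if all earlier shared vectors were zero*. Apply Lemma 2 to the ideal laws of these rows, obtaining $A_t,\sigma_t,a_t$. For a deterministic scale $\rho_t>0$, set
$$\sigma_{t,i}=\sigma_t(p_{t,i}),\qquad a_{t,i}=a_t(p_{t,i}),\qquad g_{t,i}=\rho_t\sigma_{t,i}x_{t,i}.\tag{5}$$
Thus $p_{t,i}$, $\sigma_{t,i}$ and $a_{t,i}$ are fixed functions of $x_{1,i},\dots,x_{t-1,i}$. The real adversary uses these same functions, but samples $x_t$ differently.

> **Algorithm 1: Jammer**
>
> **Parameters:** an ideal process, a function $f$ with values in $[-1,1]$, and deterministic numbers $m$, $\lambda\ge48$, $\rho_t$, $y_t$, $\beta_t$.
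>
> Draw the labels independently. For $t=1,\dots,T$:
>
> 1. Let $B_t$ have rows $b_{t,i}=(a_{t,i},\ \sigma_{t,i}f(u_i))$, and let $G_t=B_t^\top B_t$.
> 2. If $G_t\succeq\frac\lambda4I$, set $\nu_t=B_tG_t^{-1}\big((0,-y_t)-B_t^\top\mu_t\big)$. Call the round *good* if, in addition, $\|\nu_t\|^2\le\beta_t$.
> 3. In a good round, obtain $C_t$ from Lemma 1. Otherwise set $\nu_t=0$ and $C_t=I$.
> 4. Draw $x_t\sim N(\mu_t+\nu_t,C_t)$ and output $g_t$ as in (5).

In a good round, $B_t^\top x_t=(0,-y_t)$ almost surely. Therefore
$$\sum_ig_{t,i}p_{t,i}=\rho_tA_t\sum_ix_{t,i}a_{t,i}=0,\qquad\sum_ig_{t,i}f(u_i)=-\rho_ty_t.\tag{6}$$
If all rounds are good, induction shows that the algorithm really does choose the rows $p_{t,i}$ and observe $s_t=0$.

It remains to show that bad rounds are rare. A change of measure will not do, since the exact constraints (6) have ideal probability zero. Instead we show that sums of per-coordinate quantities concentrate almost as if the coordinates were independent. For positive definite matrices $Y_i$, define
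$$\Psi(Y_1,\dots,Y_d)=\operatorname{tr}\exp\Big(\tfrac14\sum_i\log Y_i\Big).$$

**Lemma 3.** Let $F_i$ be a symmetric matrix-valued Borel function of $h_{t-1,i}$, with eigenvalues bounded away from $0$ and $\infty$. Put $\beta_{<t}=\sum_{\tau<t}\beta_\tau$. Under Algorithm 1,
$$\mathbb E\,\Psi(F_1,\dots,F_d)\le e^{\beta_{<t}/4}\,\Psi(\tilde{\mathbb E}F_1,\dots,\tilde{\mathbb E}F_d).\tag{7}$$
For scalar $F_i$, it suffices that $F_i>0$ and $\tilde{\mathbb E}F_i<\infty$. Moreover, if $\tilde{\mathbb E}G_t\succeq\lambda I$, then
$$\mathbb P\big(G_t\not\succeq\tfrac\lambda4I\big)\le(k+1)\exp\big(\beta_{<t}/4-\lambda/24\big).\tag{8}$$

Only the corrections $\nu_t$ accumulate in (7). The correlations $C_t$ are paid for once, by the factor $\frac14$ in $\Psi$, however many rounds are played.

For scalars, one round and no correction, (7) follows from a Gaussian Brascamp–Lieb inequality (Chen et al., 2015). Beigi & Gohari (2015) showed that related two-party inequalities survive adaptive use of no-signalling correlations. Our proof combines heat flow (Carlen et al., 2004) with Lieb's concavity theorem, which Tropp (2012) used for matrix Chernoff bounds.

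**Theorem 1.** Suppose $d\ge100k\log(12kT)$. Every $k$-coupled algorithm can be jammed with margin $1/(56\sqrt{kT})$, in such a way that
$$R_T(\mathring w)=-\sum_{t=1}^Tg_t\cdot\mathring w=\frac1{56}\sqrt{\frac Tk}\ \ge\ \frac{D_T(\mathring w)}{49}.$$

To compare this with (3), suppose a $k$-coupled algorithm guarantees
$$R_T(\mathring w)\le M\Big(1+\|\mathring w\|+\sqrt{Z_T(\mathring w)}\Big)$$
for those $\mathring w$ in the unit ball that satisfy $-\sum_tg_t\cdot\mathring w\ge D_T(\mathring w)/49$. Theorem 1 gives $M\ge\sqrt{T/k}/168$. For $k=1$ and the largest permitted $T$, this is exponential in $d$, while (2) has $M$ polynomial in $d$.

So (3) can be weakened by at most logarithmic factors, whichever per-coordinate inner optimizer is used. Rescaling the gradients to $\|g_t\|_1\le1$ costs a factor $\sqrt d$ in the bound on $M$ and does not change the ratio $R_T/D_T$.

*Proof sketch.* Use sparse random signs as labels and no ideal drift. In the ideal process the labels are independent of the bets, so Lemma 2 gives $\tilde{\mathbb E}G_t\succeq mI$ with $m=d/(2k)$. A return $y_t=m/(7\sqrt T)$ needs corrections of total squared norm at most $m/12$. By (8), each round is then bad with probability at most $(k+1)e^{-m/48}$. Appendix B gives the details. ∎

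## 4. Optimal Constant

Theorem 1 loses a constant because it keeps the coordinates almost ignorant of their labels. To remove the loss, we let them learn the labels at a controlled rate.

**Theorem 2.** For every $\delta\in(0,1)$ there is $K_\delta$ with the following property. If $d\ge K_\delta\,k(k+\log T)$, every $k$-coupled algorithm can be jammed with margin $(1-\delta)/\sqrt T$. In particular, (4) holds.

The rule $w_t=-T^{-1/2}\sum_{\tau<t}g_\tau$ shares nothing and has regret at most $\sqrt T$ on the unit ball. Hence the minimax regret of $k$-coupled algorithms on the unit ball is $(1-o(1))\sqrt T$ as $d/(k(k+\log T))\to\infty$. This remains true if the comparator is promised to earn the same amount in every round.

*Proof sketch.* Use Gaussian labels. Make the ideal drift proportional to the error in each coordinate's current estimate of its label, as in the feedback code of Schalkwijk & Kailath (1966). This error is independent of everything the coordinate has seen, so the bets earn nothing on average. The corrections $\nu_t$ then only need to cancel fluctuations. Lemma 3 bounds those fluctuations in terms of the earlier corrections, and the resulting recursion stays of order $k+\log T$. Appendix C gives the details. ∎

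The theorem also applies to online classification. Call a deterministic classifier *local of width $k$* if it works as follows.

- It computes $k$ linear forms of each example, called pre-activations.
- It predicts from the current and past pre-activations and the past labels.
- The $k$ weights on feature $i$ are Borel functions of the past values of that feature, the past pre-activations and the past labels.

This includes any network with $k$ first-layer units that is trained one example at a time by backpropagation, with an entrywise optimizer such as SGD, AdaGrad or Adam.

**Corollary 1.** Let $\gamma\in(0,1)$ and $d\ge K_\delta k(k+2\log(1/\gamma))$. Every local classifier of width $k$ makes at least $\lfloor(1-\delta)^2/\gamma^2\rfloor$ mistakes on some sequence in the unit ball that is linearly separable with margin $\gamma$.

*Proof.* Let $T$ be the stated number. Feed the prediction rule zero pre-activations, and recursively let $\ell_t\in\{\pm1\}$ be the opposite of its prediction. This gives a fixed label sequence. With these labels and zero pre-activations, the weights chosen on the examples $-\ell_tg_t$ define a $k$-coupled algorithm. Jam it using Theorem 2. The true pre-activations are then zero, so every prediction is wrong. The margin is $(1-\delta)/\sqrt T\ge\gamma$. ∎

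The Perceptron is local of width one and makes at most $1/\gamma^2$ mistakes (Novikoff, 1962). Without locality, halving over a net makes $O(d\log(2/\gamma))$ mistakes. For fixed $k$ and $\delta$, this is $O(\log^2(2/\gamma))$ in the smallest dimension the corollary allows.

## 5. Escaping the Lower Bound

Some conditions on $k$ and $d$ are necessary. It also matters that the shared numbers are returns on bets.

**Proposition 1.**

1. Bound (2) is attained by a $(d+1)$-coupled algorithm. For $d=2$, it is attained by a $1$-coupled algorithm.
2. Suppose instead that one coordinate per round may announce a number of its choice. Then regret $\tilde O\big(d+d^2\|\mathring w\|+d\sqrt{Z_T(\mathring w)}\big)$ is attainable deterministically.

*Proof.* Let $\mathcal A$ satisfy (2). Side bets on the $d$ basis vectors reveal $g_t$, so every coordinate can run $\mathcal A$.

For $d=2$, replace each zero entry of the $t$th output of $\mathcal A$ by $2^{-t}$, which adds at most $2$ to the regret. By induction both coordinates know $w_t$, and each recovers the other's gradient from $g_t\cdot w_t$.

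For the second part, split time into blocks of length $d$, padding the last with zeros. During block $j+1$, the coordinates take turns announcing the entries of the average gradient $\bar g_j$ of block $j$. Run one copy of $\mathcal A$ on the odd blocks and another on the even blocks, holding each output for a whole block. The regret is $d$ times the sum of their regrets, and $\sum_j(\bar g_j\cdot\mathring w)^2\le Z_T(\mathring w)/d$. ∎

Thus one freely chosen number per round achieves what order $d/\log(dT)$ returns cannot. In particular, our theorems do not cover algorithms that share other global statistics, such as norms or sketches (Luo et al., 2016; Feinberg et al., 2023).

For randomized algorithms, our constructions succeed with constant probability if the adversary sees the coins tossed so far. This is because round $t$ of Algorithm 1 uses only the update rules up to round $t$. We make no claim about coins hidden from the adversary.

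## 6. Conclusion

The threshold in matrix-free preconditioning is forced by the information available to the coordinates. Once the dimension is a large multiple of $\log T$, no deterministic use of the shared wealth improves on the $\sqrt T$ guarantee of gradient descent by more than a factor $1-\delta$, even against a comparator with constant returns. We do not know what happens for $k=1$ and $3\le d\ll\log T$. We also do not know whether the constant in Theorem 2 holds throughout the range of Theorem 1.

---

# Appendix

Appendix A proves the three lemmas. Appendices B and C prove the two theorems. We use three standard facts.

- For symmetric $L$, the map $Y\mapsto\operatorname{tr}\exp(L+\log Y)$ is concave on positive definite matrices (Lieb, 1973).
- The function $\log\operatorname{tr}\exp$ is convex and monotone on symmetric matrices.
- If $\xi\sim N(0,C)$ with $C_{ii}=1$ and $C\preceq2I$, Gaussian concentration gives
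$$\mathbb P\big(\|\xi\|>\sqrt d+r\big)\le e^{-r^2/4}.\tag{9}$$

Throughout, $\zeta$ is a standard normal variable.

## A. Technical Lemmas

### A.1 Proof of Lemma 1

Let $P=B(B^\top B)^{-1}B^\top$ and $Q=I-P$. Then $P_{ii}\le1/6$. Define $S_{ij}=Q_{ij}^2$. The absolute entries of row $i$ of $I-S$ sum to
$$1-(1-P_{ii})^2+\sum_{j\ne i}P_{ij}^2\le3P_{ii}\le\tfrac12 .$$
Hence $z=S^{-1}\mathbf 1=\sum_{j\ge0}(I-S)^j\mathbf 1$ has entries in $[0,2]$. Take $C=Q\operatorname{diag}(z)Q$. Then $CB=0$, $0\preceq C\preceq2I$, and $C_{ii}=(Sz)_i=1$. ∎

### A.2 Proof of Lemma 2

For $\Sigma\succeq0$, define
$$\sigma_\Sigma(p)=\max\{\sigma\in[0,1]:\sigma^2pp^\top\preceq\Sigma\},\qquad\Gamma(\Sigma)=\frac1m\sum_i\mathbb E\,\sigma_\Sigma(p_i)^2p_ip_i^\top .$$
Both are monotone in $\Sigma$. If $\Sigma_j\downarrow\Sigma$, then $\sigma_{\Sigma_j}(p)\downarrow\sigma_\Sigma(p)$, because the semidefinite cone is closed. Dominated convergence then gives $\Gamma(\Sigma_j)\to\Gamma(\Sigma)$.

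As $c\to\infty$,
$$\frac{\operatorname{tr}\Gamma(cI)}c=\frac1m\sum_i\mathbb E\min\{1,\|p_i\|^2/c\}\to0 .$$
So we can choose $\Sigma_0=cI$ with $\Gamma(\Sigma_0)\preceq\Sigma_0$. Set $\Sigma_{j+1}=(\Sigma_j+\Gamma(\Sigma_j))/2$. By induction each $\Sigma_j$ is positive definite and
$$\Gamma(\Sigma_{j+1})\preceq\Gamma(\Sigma_j)\preceq\Sigma_{j+1}\preceq\Sigma_j .$$
The limit $\Sigma$ satisfies $\Gamma(\Sigma)=\Sigma$. Put $\sigma=\sigma_\Sigma$.

Whenever $\sigma_{\Sigma_j}(p)<1$, we have $\sigma_{\Sigma_j}(p)^2\,p^\top\Sigma_j^{-1}p=1$. Therefore
$$\sum_i\mathbb P\big(\sigma_{\Sigma_j}(p_i)<1\big)\le m\operatorname{tr}\big(\Sigma_j^{-1}\Gamma(\Sigma_j)\big)\le km .$$
These events increase to $\{\sigma(p_i)<1\}$, so the same bound holds for $\sigma$.

Finally, write $\Sigma=AA^\top$ with $A$ of full column rank $n$, and set $a(p)=\sigma(p)A^+p$. The relation $\sigma(p)^2pp^\top\preceq AA^\top$ puts $\sigma(p)p$ in the range of $A$ and gives $\|a(p)\|\le1$. Also, $\sum_i\mathbb E\,a(p_i)a(p_i)^\top=mA^+\Sigma(A^+)^\top=mI_n$. ∎

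### A.3 Proof of Lemma 3

**One round.** Let $\xi\sim N(\nu,C)$ with $C_{ii}=1$ and $C\preceq2I$. Let $F_i$ be matrix functions on $\mathbb R$ with eigenvalues bounded away from $0$ and $\infty$. We claim that
$$\mathbb E\,\Psi\big(F_1(\xi_1),\dots,F_d(\xi_d)\big)\le e^{\|\nu\|^2/4}\,\Psi\big(\mathbb EF_1(\zeta),\dots,\mathbb EF_d(\zeta)\big).\tag{10}$$
Each $\xi_i$ has a density. By mollification and bounded convergence, we may therefore assume that the $F_i$ are smooth with bounded derivatives.

Let $(X_r)_{r\in[0,1]}$ be a Brownian motion started at $0$, with drift $\nu$ and covariance $C$. Define
$$Y_i(r,x)=\mathbb EF_i\big(x+\sqrt{1-r}\,\zeta\big),\qquad H_r=\tfrac14\sum_i\log Y_i(r,X_{r,i}).$$
Write $\Phi=\operatorname{tr}\exp$, and let $\Phi'$ and $\Phi''$ be its first two derivatives at $H_r$. Let $L_i$ and $J_i$ be the first two derivatives of $\tau\mapsto\log(Y_i+\tau\,\partial_xY_i)$ at $\tau=0$.

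Since $\partial_rY_i+\frac12\partial_x^2Y_i=0$ and $C_{ii}=1$, Itô's formula shows that $\Phi(H_r)$ has drift
$$\frac14\sum_i\nu_i\Phi'[L_i]+\frac18\sum_i\Phi'[J_i]+\frac1{32}\sum_{i,j}C_{ij}\Phi''[L_i,L_j].$$
Put $q_i=\Phi''[L_i,L_i]$. We bound the three terms in order.

1. Convexity of $\log\Phi$ gives $\Phi'[L_i]^2\le\Phi(H_r)q_i$. So the first term is at most $\frac14\|\nu\|^2\Phi(H_r)+\frac1{16}\sum_iq_i$.
2. By Lieb's theorem, $\tau\mapsto\Phi\big(H_r-\log Y_i+\log(Y_i+\tau\,\partial_xY_i)\big)$ is concave near $0$. Its second derivative at $0$ is $\Phi'[J_i]+q_i$. So the second term is at most $-\frac18\sum_iq_i$.
3. The matrix $(\Phi''[L_i,L_j])_{ij}$ is positive semidefinite and $C\preceq2I$. So the third term is at most $\frac1{16}\sum_iq_i$.

The $q_i$ cancel, leaving $\frac{d}{dr}\mathbb E\Phi(H_r)\le\frac14\|\nu\|^2\,\mathbb E\Phi(H_r)$. Integrating proves (10).

The computation in item 2 applies to any symmetric direction. It shows that the second derivative of $\Psi$ in a single argument is $\frac14\Phi'[J_i]+\frac1{16}q_i\le0$. Thus $\Psi$ is concave in each argument.

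**Many rounds.** For $0\le\tau\le t-1$, let $F_i^{(\tau)}(h_{\tau,i})$ be the integral of $F_i$ over the later rounds under the ideal transition kernels. Condition on the real past before round $\tau\ge1$, and apply (10) to the functions
$$z\mapsto F_i^{(\tau)}(h_{\tau-1,i},\ \mu_{\tau,i}+z).$$
Their standard normal means are $F_i^{(\tau-1)}(h_{\tau-1,i})$. In both good and bad rounds, $\|\nu_\tau\|^2\le\beta_\tau$ and $C_\tau$ meets the hypotheses of (10). Hence
$$\mathbb E\Psi(F^{(\tau)})\le e^{\beta_\tau/4}\,\mathbb E\Psi(F^{(\tau-1)}).$$
The labels are independent, so Jensen's inequality in each argument gives $\mathbb E\Psi(F^{(0)})\le\Psi(\tilde{\mathbb E}F)$. This proves (7).

For unbounded scalar $F_i$, clip to $[1/N,N]$ and let $N\to\infty$, using Fatou's lemma on the left and dominated convergence on the right.

**Smallest eigenvalue.** Take $F_i=\exp(-b_{t,i}b_{t,i}^\top/2)$. Since $\|b_{t,i}\|^2\le2$ and $e^{-z}\le1-0.6z$ on $[0,1]$,
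$$\log\tilde{\mathbb E}F_i\preceq\tilde{\mathbb E}F_i-I\preceq-0.3\,\tilde{\mathbb E}\,b_{t,i}b_{t,i}^\top .$$
So (7) gives
$$\mathbb E\operatorname{tr}e^{-G_t/8}\le(k+1)\exp(\beta_{<t}/4-3\lambda/40).$$
If $G_t\not\succeq\frac\lambda4I$, the trace exceeds $e^{-\lambda/32}$. Markov's inequality and $\frac3{40}-\frac1{32}\ge\frac1{24}$ give (8). ∎

## B. Proof of Theorem 1

Let $u_i$ equal $+1$ or $-1$ with probability $1/(2k)$ each, and $0$ otherwise. Run Algorithm 1 with $\mu_t=0$, $f(u)=u$ and
$$m=\lambda=\frac d{2k},\qquad y_t=\frac m{7\sqrt T},\qquad\beta_t=\frac m{12T},\qquad\rho_t=\rho=\frac1{2\sqrt d}.$$
The hypothesis gives $m\ge50\log(12kT)\ge48$.

**Good rounds.** In the ideal process, $u_i$ has mean zero and is independent of $(a_{t,i},\sigma_{t,i})$. So $\tilde{\mathbb E}G_t$ is block diagonal. By Lemma 2, its first block is $mI$ and its last entry is
$$\frac1k\sum_i\tilde{\mathbb E}\sigma_{t,i}^2\ge\frac{d-km}k=m.$$
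If $G_t\succeq\frac m4I$, then $\|\nu_t\|^2\le4y_t^2/m\le\beta_t$, and the round is good. By (8), each round is bad with probability at most $(k+1)e^{-m/48}$.

**Norms.** We always have $\|\nu_t\|\le\sqrt{d/24}\le\sqrt d/4$. By (9), $\|x_t\|\le2\sqrt d$ except with probability $e^{-9d/64}\le e^{-m/48}$. So all rounds are good and all $\|g_t\|\le1$, except with probability at most
$$(k+2)Te^{-m/48}\le\tfrac14.$$
Since $\mathbb E\|u\|^2=2m$, we also have $\|u\|^2\le8m$ except with probability at most $1/4$.

**The diagonal quantity.** Given the past, $x_{t,i}$ has second moment $1+\nu_{t,i}^2$. By Cauchy–Schwarz,
$$\mathbb ED_T(u)\le\rho\sqrt{\mathbb E\|u\|_1\cdot\mathbb E\sum_{t,i}|u_i|x_{t,i}^2}\le\rho\sqrt{2m\,(2mT+m/12)}\le2.1\,\rho m\sqrt T .$$
Hence $D_T(u)\le7\rho m\sqrt T$ except with probability at most $0.3$.

All these events hold together with probability at least $0.2$. Fix such an outcome and set $\mathring w=u/\sqrt{8m}$. By (6), $s_t=0$ and
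$$g_t\cdot\mathring w=-\frac{\rho m}{7\sqrt{8mT}}=-\frac1{56\sqrt{kT}}$$
for every $t$. Finally, $R_T(u)=\rho m\sqrt T/7\ge D_T(u)/49$. Both sides scale linearly with the comparator, because the algorithm's loss is zero. ∎

## C. Proof of Theorem 2

It suffices to obtain margin at least $(1-6\delta)/\sqrt T$ for $\delta\le1/10$, since we can then rename $\delta$ and shrink $\mathring w$. By Section 2.1, we may assume $T>d-k\ge d/2$. The constants $K_1$ and $K_2$ below depend only on $\delta$.

**The ideal process.** Let $u_i\sim N(0,1)$ and $\alpha=\sqrt{(1-\delta)/T}$. Define recursively
$$e_{t,i}=u_i-\tilde{\mathbb E}[u_i\mid x_{1,i},\dots,x_{t-1,i}],\qquad V_t=\tilde{\mathbb E}e_{t,i}^2,\qquad\mu_{t,i}=-\frac\alpha{V_t}e_{t,i}.$$
The ideal process is jointly Gaussian. So $e_{t,i}$ is a fixed linear function of $h_{t-1,i}$, and we use the same function in the real process. In the ideal process it is independent of $x_{1,i},\dots,x_{t-1,i}$. Gaussian conditioning gives
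$$V_{t+1}=V_t-\frac{\alpha^2}{1+\alpha^2/V_t}\ge V_t-\alpha^2,$$
so $\delta\le V_t\le1$ for $t\le T$.

**Parameters.** Let $\bar u_i$ be $u_i$ clipped to $[-\delta^{-1/2},\delta^{-1/2}]$. Set
$$m=\frac{\delta d}k,\qquad\lambda=\frac{\delta m}{16},\qquad f(u_i)=\sqrt{m/d}\;\bar u_i .$$
Then $f^2\le1/k$. Once $\sigma_t$ has been defined, put
$$N_t=\sum_i\tilde{\mathbb E}\big[\sigma_{t,i}\mathbf 1\{|u_i|<\delta^{-1/2}\}\big],\qquad y_t=\alpha\sqrt{m/d}\,N_t,\qquad\rho_t=\frac{(1-2\delta)\sqrt d}{(1+2\delta)N_t}.$$
Lemma 2 and Chebyshev's inequality give $N_t\ge(1-2\delta)d$. The budgets $\beta_t$ are chosen below.

In the ideal process, $e_{t,i}$ is centered and independent of $a_{t,i}$. For the last entry of $b_{t,i}$, apply Gaussian integration by parts to $e_{t,i}$, conditionally on $x_{1,i},\dots,x_{t-1,i}$. Together these give
$$\sum_i\tilde{\mathbb E}[e_{t,i}b_{t,i}]=\big(0,\ \sqrt{m/d}\,V_tN_t\big).\tag{11}$$
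Define $\Delta_t=\sum_i\big(e_{t,i}b_{t,i}-\tilde{\mathbb E}[e_{t,i}b_{t,i}]\big)$. By (11), the correction computed in step 2 of Algorithm 1 is
$$\nu_t=\frac\alpha{V_t}B_tG_t^{-1}\Delta_t.\tag{12}$$

**The ideal Gram matrix.** Let $\theta=(\theta',\theta_0)$ be a unit vector and $Q=\theta^\top(\tilde{\mathbb E}G_t)\theta$. By Cauchy–Schwarz and (11),
$$\sqrt{Q\,dV_t}\ge|\theta_0|\sqrt{m/d}\,V_tN_t,\qquad\text{so}\qquad\sqrt Q\ge\tfrac12|\theta_0|\sqrt{\delta m}.$$
Since $\sum_i\tilde{\mathbb E}f(u_i)^2\le m$, the triangle inequality and Lemma 2 also give
$$\sqrt Q\ge\sqrt m\,\big(\|\theta'\|-|\theta_0|\big).$$
Use the first bound if $|\theta_0|\ge1/2$ and the second otherwise. In both cases $Q\ge\delta m/16$, so $\tilde{\mathbb E}G_t\succeq\lambda I$.

**Fluctuations.** For a unit vector $\theta$, let $U_i=e_{t,i}\,\theta\cdot b_{t,i}$. Then
$$|U_i|\le2|e_{t,i}|,\qquad U_i^2\le2e_{t,i}^2\big((\theta'\cdot a_{t,i})^2+1/k\big).$$
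Independence of $e_{t,i}$ and $a_{t,i}$ gives
$$\sum_i\tilde{\mathbb E}\big[U_i^2\exp|U_i|\big]\le K_1m,\qquad K_1=2(1+1/\delta)\,\mathbb E\big[\zeta^2\exp(2|\zeta|)\big].$$
Apply (7) with $F_i=\exp(\tau U_i)$, and use $e^z\le1+z+z^2e^{|z|}$. For $0\le\tau\le1$ we obtain
$$\mathbb E\exp\big(\tfrac\tau4\,\theta\cdot\Delta_t\big)\le\exp\big(\tfrac14(\beta_{<t}+\tau^2K_1m)\big).\tag{13}$$

**Budgets.** Set $K_2=1024K_1/\delta^3$ and
$$\Lambda_1=4\log\big(16\cdot5^{k+1}T\big),\qquad\beta_t=K_2\Lambda_t/T,\qquad\Lambda_{t+1}=\Lambda_t+\beta_t .$$
Then $\Lambda_t=\Lambda_1+\beta_{<t}\le e^{K_2}\Lambda_1$ for $t\le T+1$. Since $\lambda=\delta^2d/(16k)$ and $\Lambda_1=O(k+\log T)$, a sufficiently large $K_\delta$ ensures
$$e^{K_2}\Lambda_1\le\lambda/12 .$$
In particular, $\lambda\ge48$ and $\Lambda_t\le m\le d$.

**Good rounds.** By (8), $G_t\succeq\frac\lambda4I$ except with probability at most
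$$(k+1)e^{-\lambda/48}\le(k+1)e^{-\Lambda_1/4}\le\frac1{16T}.$$
Next, take $\tau=\sqrt{\Lambda_t/(K_1m)}\le1$ in (13). Markov's inequality gives
$$\mathbb P\big(\theta\cdot\Delta_t>2\sqrt{K_1m\Lambda_t}\big)\le e^{-\Lambda_1/4}.$$
The unit sphere has a $\frac12$-net of size at most $5^{k+1}$. Hence $\|\Delta_t\|^2\le16K_1m\Lambda_t$ except with probability at most $1/(16T)$.

When both bounds hold, (12) gives
$$\|\nu_t\|^2\le\frac1{\delta^2T}\cdot\frac4\lambda\cdot16K_1m\Lambda_t=\beta_t,$$
so the round is good. Thus all rounds are good with probability at least $7/8$.

**Norms.** Apply (7) with $F_i=\exp(e_{t,i}^2/4)$, whose ideal mean is at most $\sqrt2$. This gives
$$\mathbb E\exp(\|e_t\|^2/16)\le e^{d/4}2^{d/8}\le e^{d/2}.$$
So $\|e_t\|\le4\sqrt d$ except with probability at most $e^{-d/2}$. Since $T\ge d/2$, we then have $\|\mu_t\|\le6/\delta$. Also $\|\nu_t\|^2\le\beta_t\le2K_2$. For large $K_\delta$, these bounds imply $\|\mu_t+\nu_t\|\le\delta\sqrt d$.

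By (9), except with probability at most $Te^{-d/2}+(T+1)e^{-\delta^2d/4}$, we therefore have
$$\|x_t\|\le(1+2\delta)\sqrt d\ \text{ for all }t,\qquad\|\bar u\|\le(1+\delta)\sqrt d .$$
This failure probability is less than $1/8$ for large $K_\delta$.

Fix an outcome in which these bounds hold and every round is good. Since $N_t\ge(1-2\delta)d$, we have $\|g_t\|\le\rho_t\|x_t\|\le1$. Set $\mathring w=\bar u/((1+\delta)\sqrt d)$, which lies in the unit ball. By (6), $s_t=0$ and
$$-g_t\cdot\mathring w=\frac{\rho_t\alpha N_t}{(1+\delta)\sqrt d}=\frac{(1-2\delta)\sqrt{1-\delta}}{(1+2\delta)(1+\delta)}\cdot\frac1{\sqrt T}\ge\frac{1-6\delta}{\sqrt T}.$$
This value is the same in every round, so the algorithm is jammed with the required margin. ∎
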